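# Birkhoff-AM: On the optimality of computing ergodic averages via Anderson Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotation vectors and other invariants of quasi-periodic motion are computed as averages along a single orbit. The standard tool is the weighted Birkhoff average, whose weights are fixed in advance. On a typical analytic $d$-torus, its error after $N$ iterates is at best $\exp(-N^{1/(d+1)+o(1)})$. We study Birkhoff-AM, which lets Anderson Mixing choose the weights from the orbit, and determine the best rate that any procedure can reach. If the Fourier coefficients of the observable are bounded by $e^{-\sigma|k|_1}$, then for almost every rotation vector the error of Birkhoff-AM is at most
$$\exp\Big(-\big(\tfrac{\sigma}{2}+o(1)\big)\,(d!\,N/2)^{1/d}\Big).$$
The method knows neither the rotation vector nor $\sigma$. No estimator, linear or nonlinear, improves the exponent or the constant on a set of rotation vectors of positive measure. On every analytic Diophantine circle the convergence is geometric. The results extend to all Gevrey classes.

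## 1 Introduction

Averages along quasi-periodic orbits are used in celestial mechanics and plasma physics to find rotation vectors and to separate regular motion from chaos (Laskar, 1999; Das et al., 2017; Ruth et al., 2025). On an invariant torus the dynamics is conjugate to a rotation of $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. One observes
$$y_t=f(\theta+t\alpha),\qquad t=0,\dots,N-1, \tag{1}$$
with $f$, $\theta$ and $\alpha$ unknown, and wants the mean $\mu(f)=\int_{\mathbb T^d}f$. Each sample may require a long numerical integration, so $N$ is the main cost.

The plain average has error of order $1/N$. Smooth weights do much better (Das and Yorke, 2018). For analytic $f$ and almost every $\alpha$, suitable weights give $O(\exp(-N^\zeta))$ for any $\zeta<1/(d+1)$ (Tong and Li, 2025, Theorem 1.2). That paper also raises, for weighting functions, the question of how fast such convergence can be. Ruth and Bindel (2024) found numerically that weights fitted to the orbit do better still. Their theorems control a least-squares residual, and for $d\ge2$ they give only the rate of the weighted average. This leaves a basic question: *how accurately do $N$ iterates determine the mean, and which algorithm reaches that accuracy?*

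We answer it with an idea from minimax optimization. He et al. (2021) showed that when gradient descent ascent circles around an equilibrium, one should replace a fixed average of the iterates by the Anderson combination, and analyze it through residual polynomials. An orbit on an invariant torus is a nonlinear version of this situation, with infinitely many rotating modes.

**Our contributions:** We apply Anderson Mixing, with an $\ell^1$ bound on the weights, to delay vectors of the observed sequence. For an arbitrary sequence, we prove that its convex version with $3m$ samples is within a factor $3$ of the best weighted average of $m+1$ consecutive samples.

For every Diophantine vector of exponent $\tau$ and every analytic observable, this version has error $\exp(-cN^{1/\tau})$. It has no tuning parameter and amplifies noise by at most $3$.

With signed weights we obtain the rate in the abstract. It holds for almost every vector, for every nonresonant algebraic vector, and for every Diophantine number when $d=1$.

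Finally, we prove a matching lower bound for all estimators. In the minimax sense, not knowing $\alpha$ costs asymptotically exactly a factor $2$ in orbit length.

## 2 Preliminaries and background

### 2.1 Quasi-periodic orbits

Write $e(x)=\exp(2\pi ix)$ and $\lambda_k=e(k\cdot\alpha)$. Let $\langle x\rangle$ be the distance from $x$ to $\mathbb Z$. Fix $\gamma>0$ and any norm $\|\cdot\|$ on $\mathbb R^d$, and let $V$ be the volume of its unit ball.

**Definition 1.** $\mathcal F$ is the class of real functions on $\mathbb T^d$ with $|\hat f(k)|\le\exp(-\|k\|^\gamma)$ for all $k\in\mathbb Z^d$.

Analytic observables correspond to $\gamma=1$ and Gevrey observables to $\gamma<1$. Our upper bounds scale linearly with $f$, so the normalization is harmless. We will use
$$\#\{k:\|k\|\le K\}=(V+o(1))K^d,\qquad T(K):=\sum_{\|k\|>K}e^{-\|k\|^\gamma}\le e^{-(1-o(1))K^\gamma}. \tag{2}$$
The second estimate holds because $T(K)\le e^{-(1-\varepsilon)K^\gamma}\sum_k e^{-\varepsilon\|k\|^\gamma}$ for every $\varepsilon\in(0,1)$.

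**Definition 2.** The vector $\alpha$ is **$(\kappa,\tau)$-Diophantine** if $\langle k\cdot\alpha\rangle\ge\kappa\|k\|^{-\tau}$ for all $k\ne0$. It is **Diophantine** if this holds for some $\kappa,\tau>0$.

Almost every $\alpha$ is Diophantine with every exponent $\tau>d$.

### 2.2 Anderson Mixing (AM)

Given iterates $w_{t+1}=g(w_t)$, AM forms the table of residuals
$$F=[\,w_1-w_0,\ \dots,\ w_{p+1}-w_p\,].$$
It then combines the iterates with weights $\beta$ that minimize $\|F\beta\|_2$ subject to $\sum_i\beta_i=1$ (Anderson, 1965). A familiar safeguard adds a bound $\|\beta\|_1\le B$ (Toth and Kelley, 2015). We call $B\ge1$ the *budget*. The budget $B=1$ forces nonnegative weights.

### 2.3 AM and residual polynomials

A real polynomial $Q(z)=\sum_iq_iz^i$ acts on sequences by $(Qy)_t=\sum_iq_iy_{t+i}$, and products act by composition. Put $|Q|_1=\sum_i|q_i|$ and
$$\mathcal P_m(B)=\{Q:\ \deg Q\le m,\ Q(1)=1,\ |Q|_1\le B\}.$$
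For the sequence (1) and $Q(1)=1$,
$$(Qy)_t-\mu(f)=\sum_{k\ne0}\hat f(k)\,e(k\cdot\theta)\,\lambda_k^t\,Q(\lambda_k). \tag{3}$$
Suppose that $f\in\mathcal F$, that each sample has error at most $\delta$, and that $Q(\lambda_k)=0$ for $0<\|k\|\le K$. Then
$$|(Qy)_t-\mu(f)|\le|Q|_1\,(T(K)+\delta). \tag{4}$$

## 3 Birkhoff-AM: Birkhoff averages with Anderson Mixing

We run AM on delay vectors. The mixed value is not fed back into the dynamics, since that would leave the torus.

> **Algorithm 1: Birkhoff-AM**
>
> **Input:** samples $y_0,\dots,y_{p+m}$, table size $p$, delay $m$ with $1\le m\le p$, budget $B$.
>
> 1. Set $w_t=(y_t,\dots,y_{t+m-1})^T$ and $F=[\,w_1-w_0,\dots,w_{p+1}-w_p\,]$.
> 2. Let $\beta$ be any minimizer of $\|F\beta\|_2$ subject to $\sum_{i=0}^p\beta_i=1$ and $\|\beta\|_1\le B$.
>
> **Output:** $\hat\mu=\sum_{i=0}^p\beta_iy_i$.

Given $N\ge3$ samples, we use two settings.

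- **Convex Birkhoff-AM:** $m=\lfloor N/3\rfloor$, $p=2m-1$, $B=1$.
- **Signed Birkhoff-AM:** $m=p=\lfloor(N-1)/2\rfloor$, with a budget $B_N$ specified in Theorem 4.4.

Each requires one convex quadratic program. Vector observables can be treated coordinate by coordinate.

## 4 Convergence results for Birkhoff-AM

We first compare Birkhoff-AM with an arbitrary polynomial. We then derive rates for both settings and show that they are optimal. The proofs are in Appendix C.

### 4.1 Arbitrary sequences

**Theorem 4.1** (Oracle inequality). *For all real $y_0,\dots,y_{p+m}$, all $\mu\in\mathbb R$ and all $Q\in\mathcal P_m(B)$, the output of Algorithm 1 satisfies*
$$|\hat\mu-\mu|\le B\Big(1+\frac{2m}{p-m+1}\Big)\max_{0\le t\le p}|(Qy)_t-\mu|.$$

The prefactor is $3$ in the convex setting and at most $NB_N$ in the signed setting. The polynomial $Q$ may depend on the unknown dynamics, because the algorithm never uses it.

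### 4.2 Convex Birkhoff-AM

**Theorem 4.2** (All Diophantine vectors). *Let $\alpha$ be $(\kappa,\tau)$-Diophantine and $f\in\mathcal F$, and let each sample have error at most $\delta$. For every $\theta$, convex Birkhoff-AM satisfies*
$$|\hat\mu-\mu(f)|\le3\,T\Big(\tfrac12(\kappa m/4)^{1/\tau}\Big)+3\delta\le C\exp(-cN^{\gamma/\tau})+3\delta,$$
*where $C,c>0$ depend only on $\kappa,\tau,\gamma$ and the norm.*

**Remark 4.2.1.** Nonnegative weights cannot improve this exponent. Suppose $\langle k\cdot\alpha\rangle\le C\|k\|^{-\tau}$ for infinitely many $k$. For such a $k$, take $f(x)=e^{-\|k\|^\gamma}\cos(2\pi k\cdot x)$, $\theta=0$ and $N=\lfloor1/(6\langle k\cdot\alpha\rangle)\rfloor$. The mean is zero, but every sample is at least $\frac12\exp(-C'N^{\gamma/\tau})$.

### 4.3 Signed Birkhoff-AM

**Definition 3.** Let $s>0$. A Diophantine vector $\alpha$ is **$s$-regular** if, for every fixed $A>0$,
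$$S_A(K):=\sum_{1\le n\le K^A}\frac1n\prod_{j=1}^d\min\Big(K,\frac1{\langle n\alpha_j\rangle}\Big)=O(K^s)\qquad(K\to\infty).$$

**Proposition 4.3.**

*(a) Almost every $\alpha$ is $s$-regular for every $s>0$.*

*(b) The same holds whenever $1,\alpha_1,\dots,\alpha_d$ are algebraic and linearly independent over $\mathbb Q$.*

*(c) If $d=1$, every Diophantine $\alpha$ is $s$-regular for some $s<1$.*

**Theorem 4.4** (Sharp rate). *Let $\alpha$ be $s$-regular for some $s<\gamma$. Choose a budget with*
$$N^{-s/d}\log B_N\to\infty,\qquad N^{-\gamma/d}\log B_N\to0,$$
*for example $\log B_N=N^{\gamma/d}/\log N$. Then, uniformly in $f\in\mathcal F$ and $\theta$, signed Birkhoff-AM satisfies*
$$|\hat\mu-\mu(f)|\le\exp\Big(-(1-o(1))\Big(\frac N{2V}\Big)^{\gamma/d}\Big).$$
*Sample errors of size at most $\delta$ add at most $NB_N^2\delta$ to this bound.*

**Remark 4.4.1.** If $\alpha$ is known, one can apply the polynomial from the proof directly, with degree up to $N-1$. This gives the same bound with $V$ in place of $2V$.

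### 4.4 Lower bounds for all estimators

An *estimator* is any sequence of Borel maps $\mathcal A_N:\mathbb R^N\to\mathbb R$. Its worst-case error at $\alpha$ is
$$E_N(\alpha)=\sup_{f\in\mathcal F,\ \theta}|\mathcal A_N(y_0,\dots,y_{N-1})-\mu(f)|.$$
A *random observable* has $\hat f(0)$ uniform in $[-1,1]$ and $\hat f(k)$ uniform in the disc of radius $e^{-\|k\|^\gamma}$. The coefficients are independent apart from $\hat f(-k)=\overline{\hat f(k)}$.

**Theorem 4.5** (Optimality).

*(a) For every estimator and almost every $\alpha$,*
$$\limsup_{N\to\infty}N^{-\gamma/d}\log E_N(\alpha)\ge-(2V)^{-\gamma/d}.$$

*(b) Let $\alpha$ be $s$-regular with $s<\gamma$, let $\theta=0$, and allow the estimator to depend on $\alpha$. For a random observable $f$, almost surely,*
$$\liminf_{N\to\infty}N^{-\gamma/d}\log|\mathcal A_N(y_0,\dots,y_{N-1})-\mu(f)|\ge-V^{-\gamma/d}.$$

Signed Birkhoff-AM attains equality in (a), and Remark 4.4.1 gives equality in (b). Part (b) also shows that the exponent $\gamma/d$ cannot be improved for a single typical observable.

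### 4.5 Discussion of the rates

Lower bounds for weighting functions are studied by Tong and Li (2026a). For comparison only, we record a version in our notation that covers arbitrary fixed weights.

**Proposition 4.6.** *Let $W_N$ be polynomials of degree less than $N$ with $W_N(1)=1$, chosen independently of $\alpha$ and of the data. Let $\hat f(k)=e^{-\|k\|^\gamma}$. For almost every $\alpha$,*
$$\sup_\theta|(W_Ny)_0-\mu(f)|\ge\exp\big(-N^{\gamma/(d+\gamma)+o(1)}\big).$$

For analytic observables and almost every $\alpha$, the orbit lengths that give error $e^{-D}$ compare as follows.

| Method | Orbit length |
|---|---|
| Fixed weights | at least $D^{d+1-o(1)}$ |
| Convex Birkhoff-AM | $D^{d+o(1)}$ |
| Signed Birkhoff-AM | $(2V+o(1))D^d$, optimal |
| Best estimator that is told $\alpha$ | $(V+o(1))D^d$ |

## 5 Examples

**Analytic tori.** Let $f$ be bounded by $1$ on the strip $|\mathrm{Im}\,x_j|<\sigma/2\pi$. Then $f\in\mathcal F$ with $\gamma=1$, $\|k\|=\sigma|k|_1$ and $V=2^d/(d!\,\sigma^d)$. Theorem 4.4 becomes the formula in the abstract. For $d=2$ the error is $e^{-(\sigma/2+o(1))\sqrt N}$, for instance at $\alpha=(\sqrt2,\sqrt3)$. The functions used to prove Theorem 4.5(a) have $O(N)$ modes. After division by $O(N)$ they are bounded by $1$ on the strip, so the constant is sharp for this class too.

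**Invariant circles.** For $d=1$ the error is $e^{-(\sigma/4+o(1))N}$ for every Diophantine rotation number. The leading constant does not depend on the Diophantine exponent.

**Rotation vectors.** Consider an analytic map of $\mathbb T^d\times\mathbb R^d$ with an analytic KAM torus homotopic to the zero section. The one-step displacement of the lifted angles is an analytic observable on the torus, and its mean is the rotation vector. The upper bounds therefore apply to computing $\alpha$ itself.

## 6 Conclusion

Anderson Mixing computes quasi-periodic averages at the minimax rate, including the constant in the exponent. Two finer questions remain. For one fixed observable and unknown $\alpha$, our results place the best constant between those given by $V$ and $2V$. For $d\ge2$, Diophantine vectors outside Theorem 4.4 are covered only by Theorem 4.2. The results are theoretical, and we report no numerical experiments.

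## A Related work

Smooth weights go back to Laskar (1999). Das et al. (2017) and Das and Yorke (2018) proved superpolynomial convergence. Tong and Li (2022, 2025) proved stretched-exponential rates, and later treated optimality among weighting functions (2026a) and frequency analysis (2026b). Tong (2026) constructs weights and observables with exponential convergence for any given nonresonant frequency. None of these works fits the weights to the samples.

The closest work is Ruth and Bindel (2024), extended to higher-dimensional tori by Ruth et al. (2025). They introduced reduced rank extrapolation for Birkhoff averages, and Algorithm 1 is a constrained variant of their least-squares problem. For $d=1$ they also display the tuned polynomial (8), and they improve their residual bound for almost every rotation number, including in the analytic case. The new results here are bounds on the error of the mean, the exponent $\gamma/d$ in every dimension, the sharp constant, and lower bounds for all estimators.

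Several proof devices are borrowed. Constrained Anderson weights are analyzed by Toth and Kelley (2015) and Barré et al. (2022). Commuting a fitted filter with an ideal one is a device from adaptive denoising (Juditsky and Nemirovski, 2009). The proof of Theorem 4.2 uses diagonal dominance in the manner of Ingham (1936). Lemma C.1 is a multidimensional estimate for Sudler-type products; see Lubinsky (1999) for $d=1$. The counting in Proposition 4.3 is standard in discrepancy theory (Kuipers and Niederreiter, 1974).

## B Implementation details

The table $F$ is a Hankel matrix, so a product with it costs $O(N\log N)$ operations. The quadratic program need not be solved exactly. If a feasible $\beta$ has $\|F\beta\|_2$ within $\xi$ of the minimum, identity (5) shows that the bound in Theorem 4.1 grows by at most $\sqrt m\,B\xi$. As with any exponentially accurate method, the working precision must grow with $N$.

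## C Theoretical results

### C.1 Difficulty of the analysis

In a nondegenerate bilinear game, the spectrum of the iteration stays away from $1$, and a Chebyshev polynomial gives a rate. Here the points $\lambda_k$ are dense on the unit circle. A polynomial with $Q(1)=1$ cannot be small on all of them, and a small residual need not mean a small error.

We handle the first problem by placing zeros at the most important $\lambda_k$ and bounding the resulting polynomial. We handle the second by using $(Q-1)/(z-1)$ as an approximate inverse of $1-z$.

### C.2 Proofs of the upper bounds

**Proof of Theorem 4.1.** Put
$$u_t=y_t-\mu,\qquad \eta=\max_{0\le t\le p}|(Qu)_t|,\qquad h=p-m+1,$$
and let $P(z)=\sum_i\beta_iz^i$. Then $\hat\mu-\mu=(Pu)_0$, and $(F\beta)_j=((z-1)Pu)_j$ for $0\le j<m$.

The polynomial $Q(z)(1+z+\dots+z^{h-1})/h$ belongs to $\mathcal P_p(B)$, so its coefficients are feasible. Its residual has entries
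$$\frac{(Qu)_{j+h}-(Qu)_j}{h},\qquad0\le j<m.$$
Since $j+h\le p$, each entry is at most $2\eta/h$ in absolute value. By minimality, $\|F\beta\|_2\le2\sqrt m\,\eta/h$.

Let $R(z)=(Q(z)-1)/(z-1)=\sum_{j<m}R_jz^j$. Its coefficients are $R_j=\sum_{i>j}q_i$, so $|R_j|\le B$. The identity $P=PQ-R\,(z-1)P$ gives
$$\hat\mu-\mu=\sum_{i=0}^p\beta_i(Qu)_i-\sum_{j=0}^{m-1}R_j(F\beta)_j. \tag{5}$$
The first sum is at most $B\eta$ in absolute value. By Cauchy–Schwarz, the second is at most $\sqrt mB\cdot2\sqrt m\,\eta/h$. ∎

**Proof of Theorem 4.2.** Let $K=\frac12(\kappa m/4)^{1/\tau}$ and $\Lambda=\{k:\|k\|\le K\}$. The points $x_k=k\cdot\alpha\in\mathbb T$, $k\in\Lambda$, are separated by at least $\rho=\kappa(2K)^{-\tau}=4/m$. Put $L=\lfloor m/2\rfloor+1$, so that $L\rho\ge2$.

The Fejér weights $\varphi_n=(1-|n|/L)/L$, $|n|<L$, satisfy
$$\Phi(x):=\sum_n\varphi_ne(nx)=\Big(\frac{\sin\pi Lx}{L\sin\pi x}\Big)^2\le\frac1{(2L\langle x\rangle)^2}.$$
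The real symmetric matrix $G=(\Phi(x_j-x_k))_{j,k\in\Lambda}$ has unit diagonal. By separation, the off-diagonal entries in each row sum to at most
$$2\sum_{i\ge1}\frac1{(2Li\rho)^2}=\frac{\pi^2}{12L^2\rho^2}<\frac14.$$
Let $\mathbf e_0$ be the coordinate vector at $k=0$. By the Neumann series, $Ga=\mathbf e_0$ has a unique solution, and $\|a-\mathbf e_0\|_1\le1/3$. The solution is real, and uniqueness gives $a_{-k}=a_k$. Hence
$$q_n:=\varphi_n\sum_{k\in\Lambda}a_ke(-nx_k)\ge\tfrac23\varphi_n\ge0,\qquad\sum_nq_ne(nx_j)=(Ga)_j.$$
The polynomial $Q(z)=\sum_{|n|<L}q_nz^{n+L-1}$ therefore lies in $\mathcal P_m(1)$ and vanishes at $\lambda_k$ for $0<\|k\|\le K$. Apply (4), Theorem 4.1 and (2). ∎

For the sharp constant we approximate balls by unions of cubes. Fix $\varepsilon\in(0,1)$. Tile $\mathbb Z^d$ by a grid of cubes with $2\lfloor\varepsilon'K\rfloor+1$ points per side, one of them centered at $0$. Let $\Lambda_K$ be the union of the cubes that meet $\{\|k\|\le K\}$. If $\varepsilon'>0$ is small enough in terms of $\varepsilon$ and the norm, then for large $K$,
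$$\{\|k\|\le K\}\subset\Lambda_K=-\Lambda_K\subset\{\|k\|\le(1+\varepsilon)K\}. \tag{6}$$
Moreover, $\Lambda_K$ consists of $O(1)$ cubes, each with at most $K$ points per side. Implied constants below may depend on $\varepsilon$, the norm and the rotation vectors.

**Lemma C.1.** *Let $\alpha$ be $s$-regular and $A>0$. There is a constant $C$ such that the following hold for all large $K$, all $|z|=1$, and every set $\Lambda'$ obtained from $\Lambda_K$ by deleting at most one point.*

*(i) $\prod_{k\in\Lambda'}|z-\lambda_k|\le\exp(CK^s)$.*

*(ii) If $|z-\lambda_k|\ge K^{-A}$ for all $k\in\Lambda'$, then $\prod_{k\in\Lambda'}|z-\lambda_k|\ge\exp(-CK^s)$.*

**Proof.** Put $b=A+d$ and $r=1-K^{-b}$. Expanding the logarithm gives
$$\sum_{k\in\Lambda_K}\log|z-r\lambda_k|=-\mathrm{Re}\sum_{n\ge1}\frac{r^nz^{-n}}n\sum_{k\in\Lambda_K}e(nk\cdot\alpha).$$
On each cube the inner sum is a product of geometric sums, so it is $O\big(\prod_j\min(K,1/\langle n\alpha_j\rangle)\big)$. The terms with $n\le K^{b+1}$ contribute $O(S_{b+1}(K))=O(K^s)$. The remaining terms contribute $O(K^{d+b}e^{-K})$.

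Each factor $|z-r\lambda_k|$ lies in $[K^{-b},2]$, so deleting one changes the sum by $O(\log K)$. Thus, uniformly in $z$,
$$\prod_{k\in\Lambda'}|z-r\lambda_k|=\exp(O(K^s)). \tag{7}$$

For (i), use $|z-r\lambda_k|^2=(1-r)^2+r|z-\lambda_k|^2\ge r|z-\lambda_k|^2$ and $r^{-|\Lambda'|/2}=O(1)$.

For (ii), use $|z-r\lambda_k|\le|z-\lambda_k|+K^{-b}\le(1+K^{-d})|z-\lambda_k|$ and $(1+K^{-d})^{|\Lambda'|}=O(1)$. ∎

**Proof of Theorem 4.4.** Fix $\varepsilon$ and set $K=(m/V)^{1/d}/(1+2\varepsilon)$. By (2) and (6), $|\Lambda_K|\le m$ for large $N$. Define
$$Q(z)=\prod_{k\in\Lambda_K\setminus\{0\}}\frac{z-\lambda_k}{1-\lambda_k}. \tag{8}$$
This polynomial is real because $\Lambda_K$ is symmetric. It has degree at most $m$, and $Q(1)=1$.

Since $\alpha$ is Diophantine, there is a fixed $A$ such that $|1-\lambda_k|\ge K^{-A}$ on $\Lambda_K\setminus\{0\}$ for large $K$. Apply Lemma C.1(i) to the numerator and Lemma C.1(ii) to the denominator. For large $N$ this gives
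$$|Q|_1\le(m+1)\max_{|z|=1}|Q(z)|\le\exp(O(N^{s/d}))\le B_N.$$
So $Q\in\mathcal P_m(B_N)$. Theorem 4.1 and (4) yield
$$|\hat\mu-\mu(f)|\le NB_N^2\,(T(K)+\delta).$$
Since $\log(NB_N^2)=o(N^{\gamma/d})$ and $m\sim N/2$, estimate (2) gives
$$NB_N^2\,T(K)\le\exp\Big(-(1-o(1))(1+2\varepsilon)^{-\gamma}\big(N/(2V)\big)^{\gamma/d}\Big).$$
The algorithm does not depend on $\varepsilon$, so we may let $\varepsilon\to0$. ∎

### C.3 Proof of the lower bounds

Let $Z$ be a set of at least $N+1$ points on the unit circle that contains $1$ and is closed under conjugation. Put
$$\Omega(z)=\prod_{\zeta\in Z}(z-\zeta),\qquad c_\zeta=\frac{\Omega'(1)}{\Omega'(\zeta)}.$$
For $t\le|Z|-2$, the coefficient of $z^{|Z|-1}$ in the Lagrange interpolant of $z^t$ on $Z$ is zero. That coefficient equals $\sum_\zeta\zeta^t/\Omega'(\zeta)$. Hence
$$c_1=1,\qquad c_{\bar\zeta}=\overline{c_\zeta},\qquad\sum_{\zeta\in Z}c_\zeta\zeta^t=0\quad(0\le t<N). \tag{9}$$

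**Proof of Theorem 4.5(a).** Fix $s\in(0,\gamma)$, and let $\mathcal G$ be the set of vectors at which the asserted inequality fails. If $\mathcal G$ contains no $s$-regular vector, it is null by Proposition 4.3(a). Otherwise, fix an $s$-regular $\alpha\in\mathcal G$.

Almost every $\alpha'$ is $s$-regular and satisfies, for some $c>0$,
$$\langle k\cdot\alpha-k'\cdot\alpha'\rangle\ge c\,(\|k\|+\|k'\|)^{-2d-1}\qquad(k\in\mathbb Z^d,\ k'\ne0). \tag{10}$$
This follows from Borel–Cantelli, because $k'\cdot\alpha'$ is uniform on $\mathbb T$ and the right side is summable. We show that no such $\alpha'$ lies in $\mathcal G$.

*The nodes.* Fix $\varepsilon$ and set $K=(1+\varepsilon)(N/(2V))^{1/d}$. With $\lambda'_k=e(k\cdot\alpha')$, let
$$Z=\{\lambda_k:k\in\Lambda_K\}\cup\{\lambda'_k:k\in\Lambda_K\}.$$
The two families share only the point $1$. So $|Z|=2|\Lambda_K|-1\ge N+1$ for large $N$. By (10) and the Diophantine conditions, distinct points of $Z$ are at distance at least $K^{-A}$, for a fixed $A$ and large $K$.

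For $j\in\Lambda_K$,
$$|\Omega'(\lambda_j)|=\prod_{k\in\Lambda_K\setminus\{j\}}|\lambda_j-\lambda_k|\prod_{k\in\Lambda_K\setminus\{0\}}|\lambda_j-\lambda'_k|.$$
The same formula holds with the two families exchanged. Lemma C.1, applied to both $\alpha$ and $\alpha'$, gives $|\Omega'(\zeta)|=\exp(O(K^s))$ on $Z$. Therefore $\max_\zeta|c_\zeta|\le\exp(O(K^s))$.

*Two observables with the same samples.* Put $a_N=\exp(-((1+\varepsilon)K)^\gamma)/\max_\zeta|c_\zeta|$ and
$$f_N(x)=a_N\sum_{k\in\Lambda_K}c_{\lambda_k}e(k\cdot x),\qquad g_N(x)=-a_N\sum_{k\in\Lambda_K\setminus\{0\}}c_{\lambda'_k}e(k\cdot x).$$
By (6) and (9), both functions lie in $\mathcal F$, their means are $a_N$ and $0$, and
$$f_N(t\alpha)=g_N(t\alpha')\qquad(0\le t<N).$$
The estimator returns the same value in both cases. So, for all large $N$,
$$E_N(\alpha)+E_N(\alpha')\ge a_N\ge\exp\Big(-(1+\varepsilon)^{2\gamma}\big(N/(2V)\big)^{\gamma/d}-O(N^{s/d})\Big).$$
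If $\alpha'$ were also in $\mathcal G$, this would fail for small $\varepsilon$ and large $N$. Hence $\mathcal G$ is null. ∎

**Proof of Theorem 4.5(b).** Repeat the construction with $K=(1+\varepsilon)(N/V)^{1/d}$ and $Z=\{\lambda_k:k\in\Lambda_K\}$. It gives $f_N\in\mathcal F$ with $O(N)$ modes, vanishing at $0,\alpha,\dots,(N-1)\alpha$, and with mean
$$a_N\ge\exp\big(-(1+\varepsilon)^{2\gamma}(N/V)^{\gamma/d}-O(N^{s/d})\big).$$

Let $\mathcal E_N$ be the set of continuous real functions on which $\mathcal A_N$ errs by less than $N^{-5}a_N/2$. Adding a multiple of $f_N$ changes the mean and leaves the samples unchanged. The translates
$$\mathcal E_N+jN^{-5}f_N,\qquad0\le j<N^2,$$
are therefore pairwise disjoint.

Each translation moves $O(N)$ Fourier coefficients, each by at most $N^{-3}$ times the radius of its disc or interval. It thus changes the law of the random observable by $O(N^{-2})$ in total variation. Summing the probabilities of the translates gives
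$$N^2\big(\Pr(\mathcal E_N)-O(N^{-2})\big)\le1.$$
So $\Pr(\mathcal E_N)=O(N^{-2})$. By Borel–Cantelli, almost surely the error is at least $N^{-5}a_N/2$ for all large $N$. Let $\varepsilon\to0$ along a sequence. ∎

### C.4 Regular rotation vectors

**Proof of Proposition 4.3.** (a) For rational $\varepsilon\in(0,1)$, put
$$H_\varepsilon(\alpha)=\sum_{n\ge1}n^{-1-\varepsilon}\prod_j\langle n\alpha_j\rangle^{-1+\varepsilon}.$$
This function is integrable on $\mathbb T^d$, hence finite almost everywhere. Since $\min(K,1/x)\le K^\varepsilon x^{-1+\varepsilon}$, we have $S_A(K)\le K^{(d+A)\varepsilon}H_\varepsilon(\alpha)$. Choose $\varepsilon\le s/(d+A)$.

For (b) and (c), suppose that $\prod_j\langle n\alpha_j\rangle\ge cn^{-\nu}$ for all $n\ge1$. We claim that
$$\sum_{M\le n<2M}\frac1{n\prod_j\langle n\alpha_j\rangle}=O\big(M^{\nu-1}\log^d(2M)\big). \tag{11}$$
Represent the points $n\alpha$, $M\le n<2M$, in $(-\frac12,\frac12]^d$, and put $v=c(2M)^{-\nu}$. Applying the hypothesis to differences shows that an axis-parallel box of volume less than $v$ contains at most one of them.

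Consider a dyadic box $\prod_j\{2^{-i_j-1}<\pm x_j\le2^{-i_j}\}$ of volume $w$. Slicing it shows that it holds at most $w/v+1$ points, each with $w<\prod_j|x_j|\le2^dw$. If the box is occupied, then $w\ge2^{-d}v$. So there are $O(\log^d(2M))$ occupied boxes, and each contributes at most $(1+2^d)/(Mv)$. This proves (11).

(b) Such vectors are Diophantine by Liouville's inequality. Schmidt (1970) proved that they satisfy $\prod_j\langle n\alpha_j\rangle\ge c_\varepsilon n^{-1-\varepsilon}$ for every $\varepsilon>0$. Summing (11) over dyadic $M$ gives $S_A(K)=O(K^{A\varepsilon}\log^{d+1}K)$. Choose $\varepsilon<s/A$.

(c) Let $\langle n\alpha\rangle\ge cn^{-\tau}$ with $\tau\ge1$. By (11), a dyadic block with $M\le K^{1/\tau}$ contributes $O(K^{1-1/\tau}\log K)$ to $S_A(K)$.

For $M>K^{1/\tau}$, Dirichlet's theorem gives a reduced fraction $a/q$ with $q\le M$ and $|q\alpha-a|\le1/M$. The Diophantine condition forces $q\ge(cM)^{1/\tau}$. When $|\alpha-a/q|\le q^{-2}$, the sum of $\min(K,1/\langle n\alpha\rangle)$ over any $q$ consecutive integers is $O(K+q\log(2q))$ (Nathanson, 1996, Chapter 4). The block therefore contributes
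$$O\big(K/q+\log(2q)\big)=O\big(K^{1-1/\tau^2}+\log K\big).$$
There are $O(\log K)$ blocks, so every $s>1-1/\tau^2$ works. ∎

### C.5 Fixed weights

We use Cartan's minimum modulus estimate (Levin, 1996, Lecture 11). If $g$ is entire, $g(0)=1$ and $0<\eta<1/2$, then
$$\log|g(\zeta)|\ge-C\log(1/\eta)\,\log\max_{|w|\le6}|g(w)|$$
on $|\zeta|\le1$, outside discs whose radii sum to at most $\eta$. The constant $C$ is absolute.

**Proof of Proposition 4.6.** Fix $\varepsilon\in(0,1/2)$, and put $K=\lceil N^{1/(d+\gamma)}\rceil$ and $\ell=K^{2\varepsilon-d}$. Let $x_0$ maximize $|W_N(e(x))|$ on $\mathbb T$. The maximum is at least $1$.

The function $g(\zeta)=W_N(e(x_0+\ell\zeta))/W_N(e(x_0))$ satisfies $|g(\zeta)|\le\exp(2\pi N\ell|\zeta|)$ by the maximum principle. Cartan's estimate with $\eta=N^{-3}$ gives
$$|W_N(e(x))|\ge\exp(-CN\ell\log N)\qquad\text{for }x\in[x_0,x_0+\ell]\setminus X_N.$$
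Here $X_N$ has measure at most $2N^{-3}$ and does not depend on $\alpha$.

Consider the $K^d=O(N)$ points $k\cdot\alpha$ with $k\in\{1,\dots,K\}^d$. By Borel–Cantelli, for almost every $\alpha$ they all avoid $X_N$ when $N$ is large. By the Erdős–Turán inequality and Proposition 4.3(a), the number of them in $[x_0,x_0+\ell]$ is
$$\ell K^d+O(1+S_d(K))=K^{2\varepsilon}+O(K^\varepsilon)>0.$$
Choose one such $k$. By (3), the error as a function of $\theta$ has $k$-th Fourier coefficient $\hat f(k)W_N(\lambda_k)$. For large $N$, its supremum is therefore at least
$$\exp(-CK^\gamma-CN\ell\log N)\ge\exp\big(-N^{\gamma/(d+\gamma)+3\varepsilon}\big).$$
Let $\varepsilon\to0$ along a sequence. ∎
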